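# A Short Proof of Local Stability for Generalized Distributed Averaging-Based Integral Control: A Virial Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed averaging-based integral (DAI) control restores the nominal frequency of a power network at minimum cost. Jiang, Cui, Zhang, and Cortés extended it to nonlinear increasing control policies and to strictly convex costs whose gradients agree up to scaling. Their stability proof uses a uniqueness theorem for the equilibrium, seven auxiliary results, and LaSalle's invariance principle. We give an elementary proof from two identities, one for the energy and one for a position–momentum product, or virial. The setting is theirs: a lossless network with constant voltages, connected physical and communication graphs, and an equilibrium whose line angle differences are smaller than $\pi/2$ in magnitude. We prove that this equilibrium is locally asymptotically stable, and that it attracts exactly those trajectories that obey the same angle bound from some time on. The arXiv statement of their theorem, read literally, requires the bound only at the initial time. A two-bus example shows that this reading is false.

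**Index Terms**—Distributed averaging, frequency control, Lyapunov stability, region of attraction.

## I. Introduction

A mismatch between generation and demand moves the frequency of a power system away from its nominal value. DAI control removes the mismatch without measuring it: each bus integrates its own frequency error together with the differences between its marginal cost and those of its neighbors [2], [3]. The classic scheme is linear and assumes quadratic costs. Jiang, Cui, Zhang, and Cortés [1] allow a wider class of costs, and let each power injection be a nonlinear increasing function of the integrator state. Their main result, [1, Theorem 2], guarantees stability for all such policies under mild regularity conditions, so that the policy can be chosen by reinforcement learning.

The difficulty in proving stability is that the derivative of the natural energy also vanishes at states other than the equilibrium. Earlier work deals with this in two main ways. The first adds a limiting principle: LaSalle's in [1], or Barbalat's lemma for the related controllers in [4]. In [1] one must then identify an invariant set and prove separately that the equilibrium is unique. The second adds cross terms to make the energy strictly decreasing. This is done for linear DAI in [5], [6], using an orthogonal change of controller coordinates and block-matrix estimates. Other nonlinear designs have been analyzed under time-scale separation [7] or with linearized power flows [8].

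We keep the energy of [1] and pair it with a single bilinear function, the product of angle deviations and momenta. Angles are defined only up to a common shift. For one choice of that shift, the derivative of this product is visibly negative wherever the energy stalls away from the equilibrium. Under the hypotheses of [1], which include the existence of an equilibrium with line angle differences in $(-\pi/2,\pi/2)$, this has three consequences:

- Local asymptotic stability follows from two identities and the choice of a convergent subsequence. We use no invariance principle, Barbalat lemma, or matrix estimate.
- Uniqueness of the equilibrium within the angle bounds becomes a consequence of the proof. In [1] it is an ingredient, and rests on a power flow lemma from [6].
- The policies need not be Lipschitz, and uniqueness of trajectories is never used.

One point about the statement needs care. We refer throughout to the arXiv version of [1]. Its proof and discussion describe Theorem 2 as local asymptotic stability, and we prove this in full. The wording of that theorem says more: every trajectory that *starts* within the angle bounds converges, whatever its initial frequencies and integrator states. That assertion is false. We replace it by a necessary and sufficient condition for convergence and an explicit set of admissible initial states.

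Several ideas are borrowed. Using a second function on the set where the first stops decreasing is Matrosov's method [9], [10]. Position–momentum products are classical in mechanics, and the cross terms of [5], [6] are their closest relatives for DAI. Our angle shift is suggested by the conserved weighted sum of angles and integrator states in [5, Section 3.2]. Our contribution is to combine these so that no estimate is needed for the nonlinear controller.

Section II sets up the model. Section III states and proves the theorem, with two short computations placed in the Appendix. Section IV gives the counterexample, and Section V concludes.

## II. Closed-Loop Model and Problem Statement

This section recalls the system of [1] and the equilibrium to be studied.

### A. Network and Controller

The buses $\mathcal N=\{1,\dots,n\}$ are divided into generators $\mathcal G$ and loads $\mathcal L$. Transmission lines $\{i,j\}\in\mathcal E$ have weights $b_{ij}>0$, the product of the line susceptance and the two constant voltage magnitudes. Communication links $\{i,j\}\in\mathcal E_Q$ have weights $Q_{ij}>0$ and Laplacian matrix $L_Q$. Both graphs are undirected and connected.

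Let $\delta$ be the vector of voltage angles measured from their mean, $\omega$ the frequency deviations, and $s$ the integrator states. Write $\mathbf 1$ for the all-ones vector, $\delta_{ij}:=\delta_i-\delta_j$, and
$$U(\delta):=-\sum_{\{i,j\}\in\mathcal E}b_{ij}\cos\delta_{ij}.$$
The closed loop under generalized DAI control is
$$\dot\delta=\kappa\big(I-\tfrac1n\mathbf 1\mathbf 1^T\big)\omega,\tag{1a}$$
$$\tfrac{d}{dt}(M\omega)=-A\omega-\nabla U(\delta)+p+u(s),\tag{1b}$$
$$\dot s=-\kappa\omega-ZL_Q\nabla C(u(s)).\tag{1c}$$
Here $\kappa=2\pi f_0>0$, with $f_0$ the nominal frequency, and $p$ is a constant vector of net injections. The matrices $A=\operatorname{diag}(\alpha_i)$ and $Z=\operatorname{diag}(\zeta_i)$ have positive diagonals. The inertia matrix $M=\operatorname{diag}(m_i)$ has $m_i>0$ on $\mathcal G$ and $m_i=0$ on $\mathcal L$. The policy $u(s)=(u_i(s_i))_i$ and the cost $C(u)=\sum_iC_i(u_i)$ satisfy the following conditions.

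**Assumption 1 (Increasing policies).** *Each $u_i:\mathbb R\to\mathbb R$ is continuous and strictly increasing.*

**Assumption 2 (Common marginal cost profile).** *There is a strictly convex, continuously differentiable $C_{\mathrm o}:\mathbb R\to\mathbb R$ whose derivative $g$ satisfies $C_i'(v)=g(\zeta_iv)$ for all $i\in\mathcal N$ and $v\in\mathbb R$.*

Thus $g$ is continuous and strictly increasing. These are the assumptions of [1], except that we drop the requirements that $u_i$ be Lipschitz and vanish at zero.

**Remark 1 (States and trajectories).** The load rows of (1b) define $\omega_{\mathcal L}$ as a continuous function of $(\delta,s)$. The state is therefore $x=(\delta,\omega_{\mathcal G},s)$, in the linear space given by $\mathbf 1^T\delta=0$. Stability and convergence of $x$ carry over to $\omega_{\mathcal L}$ by continuity. A *trajectory* is any maximal forward solution. The vector field is continuous, so trajectories exist, and one that remains in a compact set is defined for all $t\ge0$ [11, Chapter II]. We need no other fact about differential equations.

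### B. Target Equilibrium

Define the open set
$$\mathcal D:=\{x:\ |\delta_{ij}|<\pi/2\ \text{ for all }\{i,j\}\in\mathcal E\},$$
with closure $\overline{\mathcal D}$ and boundary $\partial\mathcal D$. It places no restriction on $\omega_{\mathcal G}$ or $s$.

**Assumption 3 (Equilibrium within the angle bounds).** *There are $x^*=(\delta^*,0,s^*)\in\mathcal D$ and $y^*\in\mathbb R$ such that*
$$\nabla U(\delta^*)=p+u(s^*),\qquad Zu(s^*)=y^*\mathbf 1.\tag{2}$$

This is the equilibrium hypothesis of [1, Theorem 2]. At $x^*$ the frequency is nominal, supply meets demand, and every marginal cost equals $g(y^*)$, so the dispatch is optimal. Our task is to prove that $x^*$ is stable and to determine which trajectories converge to it.

## III. Stability of Generalized DAI Control

We state the theorem first, then give the two identities behind it, and finally combine them.

### A. Main Result

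We use the energy of [1], whose controller term follows [12], written as a sum of scalar terms:
$$\begin{aligned}W(x):={}&\frac\kappa2\sum_{i\in\mathcal G}m_i\omega_i^2+\sum_{\{i,j\}\in\mathcal E}b_{ij}\int_{\delta^*_{ij}}^{\delta_{ij}}(\sin\xi-\sin\delta^*_{ij})\,d\xi\\&+\sum_{i\in\mathcal N}\int_{s_i^*}^{s_i}\big(u_i(\xi)-u_i(s_i^*)\big)\,d\xi.\end{aligned}\tag{3}$$
Let $c:=\inf_{\partial\mathcal D}W$, with $\inf\emptyset=\infty$.

**Theorem 1 (Local asymptotic stability).** *Under Assumptions 1–3, the following hold for system (1).*

1. *A trajectory exists for all $t\ge0$ and converges to $x^*$ if and only if it remains in $\overline{\mathcal D}$ from some time on.*
2. *We have $c>0$. Every trajectory starting in the neighborhood $\{x\in\mathcal D:W(x)<c\}$ of $x^*$ remains there and converges to $x^*$.*
3. *The point $x^*$ is locally asymptotically stable, and it is the only equilibrium in $\overline{\mathcal D}$.*

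### B. Energy and Virial Identities

Set
$$f:=\nabla U(\delta)-\nabla U(\delta^*),\qquad \tilde u:=u(s)-u(s^*),\qquad y:=Zu(s).$$
Since $U$ depends only on angle differences, (1b) and (2) give
$$\mathbf 1^Tf=0,\qquad \tfrac{d}{dt}(M\omega)=-A\omega-f+\tilde u,\qquad Z\tilde u=y-y^*\mathbf 1.\tag{4}$$
A dot over a continuously differentiable function of $x$ denotes its derivative along the vector field (1). This derivative is itself a continuous function of $x$.

The first lemma is a condensed form of the energy computation in [1].

**Lemma 1 (Energy balance).** *Under Assumptions 1–3:*

*(a) The sets $\{x\in\overline{\mathcal D}:W(x)\le r\}$, $r\in\mathbb R$, are compact. Moreover, $\inf_FW>0$ for every closed $F\subset\overline{\mathcal D}$ that does not contain $x^*$.*

*(b) At every state,*
$$\dot W=-\kappa\,\omega^TA\omega-\sum_{\{i,j\}\in\mathcal E_Q}Q_{ij}(y_i-y_j)\big(g(y_i)-g(y_j)\big)\le0.\tag{5}$$
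*If $\dot W=0$, then $\omega=0$ and $\tilde u$ is a multiple of $Z^{-1}\mathbf 1$.*

*Proof.* See Appendix A. ∎

Thus the energy can stall only when the control error points along $Z^{-1}\mathbf 1$. We choose the angle reference to suit this direction. Let $\phi:=\delta-\delta^*-a\mathbf 1$, where the scalar $a$ is determined by
$$(\phi+s-s^*)^TZ^{-1}\mathbf 1=0.\tag{6}$$
Because $\mathbf 1^TZ^{-1}\mathbf 1>0$, this defines $a$, and hence $\phi$, as a linear function of $x-x^*$. The *virial* is
$$G(x):=\phi^TM\omega.$$

**Lemma 2 (The virial decreases where the energy stalls).** *Under Assumptions 1–3, if $x\in\overline{\mathcal D}\setminus\{x^*\}$ and $\dot W(x)=0$, then*
$$\dot G(x)=-(s-s^*)^T\tilde u-(\delta-\delta^*)^Tf<0.\tag{7}$$

*Proof.* See Appendix B. ∎

### C. Proof of Theorem 1

*Part 1.* Necessity holds because $\mathcal D$ is a neighborhood of $x^*$. For sufficiency, shift time so that the whole trajectory lies in $\overline{\mathcal D}$. By Lemma 1 it remains in the compact set
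$$K:=\{x\in\overline{\mathcal D}:W(x)\le W(x(0))\},$$
so it exists for all $t\ge0$.

For each integer $k\ge1$, the function $kW+G$ is bounded on $K$. Its derivative along the trajectory therefore cannot stay below $-1/k$ forever, and some point $x_k$ of the trajectory satisfies
$$k\,\dot W(x_k)+\dot G(x_k)\ge-1/k.\tag{8}$$
Pass to a subsequence with $x_k\to\bar x\in K$. Since $\dot W\le0$, (8) gives $\dot G(\bar x)\ge0$. Dividing (8) by $k$ gives $\dot W(\bar x)=0$. Lemma 2 now forces $\bar x=x^*$.

Hence $W$ takes arbitrarily small values on the trajectory. Being nonincreasing, $W(x(t))$ tends to $0$. Lemma 1(a), applied to
$$F_\varepsilon:=\{x\in\overline{\mathcal D}:\|x-x^*\|\ge\varepsilon\}$$
for each $\varepsilon>0$, yields $x(t)\to x^*$.

*Part 2.* Lemma 1(a) with $F=\partial\mathcal D$ gives $c>0$. A trajectory starting in $\mathcal D$ with $W<c$ keeps $W<c$, so it never reaches $\partial\mathcal D$. It converges by Part 1.

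*Part 3.* In the same way, $\{x\in\mathcal D:W(x)<\min(c,\inf_{F_\varepsilon}W)\}$ is a forward invariant neighborhood of $x^*$ contained in the ball of radius $\varepsilon$ about $x^*$. This proves Lyapunov stability, and Part 2 gives attraction. Any equilibrium in $\overline{\mathcal D}$ is a constant trajectory, so it equals $x^*$ by Part 1. ∎

Theorem 1 shows that every increasing policy admitting the equilibrium (2) in $\mathcal D$ restores the frequency at optimal cost, provided the line angles eventually stay within their bounds. No bound on the frequencies or integrator states has to be assumed in Part 1.

**Remark 2 (Explicit energy threshold).** On $\partial\mathcal D$ some line has $\delta_{ij}=\pm\pi/2$. Keeping only its term in (3) gives
$$c\ \ge\ \min_{\{i,j\}\in\mathcal E}b_{ij}\Big[\cos\delta^*_{ij}-\big(\tfrac\pi2-|\delta^*_{ij}|\big)\sin|\delta^*_{ij}|\Big]>0.$$

## IV. A Two-Bus Illustration

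This section shows that Theorem 1 cannot be extended to all trajectories starting in $\mathcal D$. The form of LaSalle's principle used in [1], namely [13, Theorem 4.4], applies to compact forward invariant sets, and $\mathcal D$ is in general neither compact nor forward invariant. The obstruction is the familiar running motion of a damped pendulum under constant torque. The parameters below are chosen for easy arithmetic.

Take two generator buses with
$$m_i=200\kappa,\quad \alpha_i=\kappa,\quad b_{12}=\tfrac12,\quad p_1=-p_2=\tfrac14,\quad Q_{12}=2,$$
and let $u_i(s_i)=s_i$, $C_i(v)=v^2/2$, and $\zeta_i=1$. All hypotheses of [1, Theorem 2] hold, with $\delta^*_{12}=\pi/6$ and $s^*=0$.

**Proposition 1 (Starting in $\mathcal D$ is not sufficient).** *For this network, the trajectory with $\delta(0)=\delta^*$, $s(0)=0$, and $\omega_1(0)=-\omega_2(0)=0.15/\kappa$ starts in $\mathcal D$ and satisfies $\omega_1(t)-\omega_2(t)\ge0.1/\kappa$ for all $t\ge0$.*

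*Proof.* The vector field is globally Lipschitz, so the trajectory is unique and exists for all time. The differences $\eta:=\delta_{12}$, $w:=\kappa(\omega_1-\omega_2)$, and $z:=s_1-s_2$ obey
$$\dot\eta=w,\qquad 200\,\dot w=\tfrac12-w-\sin\eta+z,\qquad \dot z=-w-4z.$$
Hence $E:=100w^2-\cos\eta$ satisfies $\dot E=w(\tfrac12-w+z)$. Consider the closed set
$$\mathcal S:=\{(\eta,w,z):\ w\ge0,\ \ 2\le E\le35,\ \ -\tfrac14\le z\le0\}.$$
On $\mathcal S$ we have $1\le100w^2\le36$, so $0.1\le w\le0.6$. In particular, the constraint $w\ge0$ is never active. At each of the other four constraints the flow points strictly inward:

- If $E=2$, then $100w^2\le3$, so $w<0.2$ and $\dot E>0$.
- If $E=35$, then $100w^2\ge34$, so $w>0.5$ and $\dot E<0$.
- If $z=0$, then $\dot z=-w<0$.
- If $z=-\tfrac14$, then $\dot z=1-w>0$.

Thus $\mathcal S$ is forward invariant. It contains the initial point, where $w=0.3$, $z=0$, and $E=9-\sqrt3/2$. Therefore $w\ge0.1$ for all time. ∎

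The two frequencies never synchronize, so convergence fails even if angles are identified modulo $2\pi$.

## V. Conclusions

For a lossless network with an equilibrium inside the $\pi/2$ angle bounds, local asymptotic stability of generalized DAI control follows from an energy identity and a virial identity. With the angle reference (6), the second identity replaces both the invariance principle and the separate uniqueness argument. A trajectory converges exactly when it eventually respects the angle bounds, and respecting them initially is not enough. Assumption 2 is what gives the communication term in (5) its sign. It would be useful to find an equally short argument for costs without this scaling property.

## Appendix

### A. Proof of Lemma 1

(a) The sine is strictly increasing on $[-\pi/2,\pi/2]$, and each $u_i$ is strictly increasing. So on $\overline{\mathcal D}$ each integral in (3) is nonnegative, and it vanishes only when its endpoints coincide. The network is connected and $\delta$ has zero mean, so the line differences determine $\delta$ and keep it bounded on $\overline{\mathcal D}$. It follows that $W>0$ on $\overline{\mathcal D}\setminus\{x^*\}$.

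A bound on $W$ bounds $\omega_{\mathcal G}$. It also bounds $s$, because $|u_i(\xi)-u_i(s_i^*)|$ is bounded away from zero for $|\xi-s_i^*|\ge1$. The sublevel sets in $\overline{\mathcal D}$ are thus closed and bounded. Consequently $W$ attains its infimum on every nonempty closed $F\subset\overline{\mathcal D}$, and that infimum is positive if $x^*\notin F$.

(b) The gradients of the expression (3) in $\delta$ and $s$ are $f$ and $\tilde u$. By Assumption 2, $\nabla C(u(s))=g(y)$, with $g$ applied componentwise. Using (1) and (4),
$$\begin{aligned}\dot W&=\kappa\,\omega^T(-A\omega-f+\tilde u)+\kappa f^T\omega-\tilde u^T\big(\kappa\omega+ZL_Q\,g(y)\big)\\&=-\kappa\,\omega^TA\omega-(y-y^*\mathbf 1)^TL_Q\,g(y).\end{aligned}$$
This is (5), because $L_Q=\sum_{\{i,j\}\in\mathcal E_Q}Q_{ij}(e_i-e_j)(e_i-e_j)^T$, where $e_i$ are the standard basis vectors. As $g$ is strictly increasing, each summand in (5) is nonnegative and vanishes only if $y_i=y_j$. If $\dot W=0$, then $\omega=0$, and all $y_i$ agree because the communication graph is connected. By (4), $\tilde u$ is then a multiple of $Z^{-1}\mathbf 1$. ∎

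### B. Proof of Lemma 2

By Lemma 1(b), $\omega=0$ at $x$, so (4) gives
$$\dot G=\dot\phi^TM\omega+\phi^T(-A\omega-f+\tilde u)=\phi^T\tilde u-\phi^Tf.$$
Since $\tilde u$ is a multiple of $Z^{-1}\mathbf 1$, (6) gives $\phi^T\tilde u=-(s-s^*)^T\tilde u$. Since $\mathbf 1^Tf=0$, we have $\phi^Tf=(\delta-\delta^*)^Tf$. This proves the equality in (7), which reads
$$-\dot G=\sum_{i\in\mathcal N}(s_i-s_i^*)\big(u_i(s_i)-u_i(s_i^*)\big)+\sum_{\{i,j\}\in\mathcal E}b_{ij}(\delta_{ij}-\delta^*_{ij})(\sin\delta_{ij}-\sin\delta^*_{ij}).$$
By strict monotonicity every term is nonnegative on $\overline{\mathcal D}$, and all vanish only if $s=s^*$ and $\delta=\delta^*$. As $\omega=0$, that would mean $x=x^*$. ∎
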